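# Where Exact Thresholding Stops Splitting the Graphical Lasso: the Critical Window under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graphical lasso splits into separate problems along the connected components of the thresholded sample covariance graph, and these blocks merge as the regularization parameter $\lambda$ decreases (Mazumder and Hastie, 2012). We determine where and how the splitting is lost when the input is the sample correlation matrix of $p$ independent Gaussian variables. The sample size $n$ need only exceed a fixed positive multiple of $\log p$. Near a critical value of $\lambda$, the block sizes divided by $p^{2/3}$ converge, jointly along the path, to the standard multiplicative coalescent. The critical mean degree is $1+(1+o(1))\tau+o(p^{-1/3})$, where $\tau$ is the clustering coefficient. Consequently, treating the sample correlations as independent locates the critical window correctly when $n/\log p$ stays above $c_*=4.307\ldots$, and misses it when $n/\log p$ stays below $c_*$. In this same window, the cost of running a cubic solver on the blocks overtakes the cost of reading the matrix.

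## 1 Introduction

Let $\mathbf X$ be an $n\times p$ data matrix whose rows are independent draws from a centered Gaussian distribution, and let $\mathbf S$ be its sample correlation matrix. The graphical lasso (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008) estimates a sparse precision matrix by solving

$$\operatorname*{minimize}_{\Theta\succ0}\ -\log\det\Theta+\operatorname{tr}(\mathbf S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|.\tag{1}$$

Mazumder and Hastie (2012) proved that the graph of the solution has the same connected components as the *thresholded graph*, which joins $i\ne j$ when $|\mathbf S_{ij}|>\lambda$. See also Witten et al. (2011). We call these components *blocks*. They merge as $\lambda$ decreases, and (1) can be solved one block at a time.

The saving depends on the block sizes. Mazumder and Hastie plot these sizes for three microarray data sets. They also introduce $\lambda_{p_{\max}}$, the smallest $\lambda$ at which every block fits on a machine of capacity $p_{\max}$. We ask for the distribution of these objects when the variables are independent, so that every merger is caused by sampling noise.

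The sample correlations are then pairwise independent. This suggests the Erdős–Rényi answer: blocks of order $p^{2/3}$ should appear when the mean degree is $1+O(p^{-1/3})$. However, $\mathbf S$ has rank at most $n$, and its entries are far from jointly independent. When $n$ is of order $\log p$, the expected number of triangles at mean degree one is a positive power of $p$. In the Erdős–Rényi graph it is bounded.

We show that the limit law survives this dependence whenever $n$ is at least of order $\log p$. The location of the transition survives only above an explicit multiple of $\log p$.

### 1.1 Notations and preliminaries

The columns of $\mathbf X$ are independent unless stated otherwise. Thus $\mathbf S_{ij}=U_i\cdot U_j$, where $U_1,\dots,U_p$ are independent and uniform on the unit sphere $\Omega\subset\mathbb R^n$. Centering the columns only replaces $n$ by $n-1$. Limits are taken as $p\to\infty$, and throughout we assume

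$$\liminf\ n/\log p>0.\tag{2}$$

No upper bound on $n$ is imposed.

Put $q(\lambda)=\mathbb P(|\mathbf S_{12}|>\lambda)$. We index the path by $\mu=p\,q(\lambda)$, which we call the *mean degree*, and write $\lambda(\mu)$ for the inverse map. Let $\mathbf V(\mu)=(V_1,V_2,\dots)$ list the block sizes at $\lambda(\mu)$ in decreasing order, followed by zeros. The *clustering coefficient* at mean degree one is

$$\tau=\mathbb P\big(|\mathbf S_{23}|>\lambda(1)\ \big|\ |\mathbf S_{12}|>\lambda(1),\ |\mathbf S_{13}|>\lambda(1)\big).$$

Let $W$ be a standard Brownian motion and set $W^t(s)=W(s)+ts-s^2/2$. Let $\zeta(t)\in\ell^2$ list, in decreasing order, the lengths of the excursions of $W^t$ above its running minimum. Aldous (1997) identified $\zeta(t)$ as the limit of the rescaled Erdős–Rényi component sizes. In probability, $\|\zeta(t)\|_2\to0$ as $t\to-\infty$ and $\zeta_1(t)\to\infty$ as $t\to\infty$. With the same $W$ for all $t$, the process $\zeta$ is the *standard multiplicative coalescent*, in which masses $x$ and $y$ merge at rate $xy$ (Armendáriz, 2001; Broutin and Marckert, 2016).

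Section 2 states the results and discusses earlier work. Section 3 treats the cost of screening, Section 4 evaluates the formulas, and Section 5 concludes. The theorems are proved in Appendix A.

## 2 Methodology: the Critical Window of the Thresholded Graph

The first theorem describes how the blocks merge.

**Theorem 1.** *There is a deterministic $\mu_c=\mu_c(n,p)$ with the following property. Fix $t_1<\dots<t_r$ and let $\mu_i=\mu_c+(t_i+o(1))p^{-1/3}$. Then*

$$p^{-2/3}\big(\mathbf V(\mu_1),\dots,\mathbf V(\mu_r)\big)\longrightarrow\big(\zeta(t_1),\dots,\zeta(t_r)\big)$$

*in distribution in $(\ell^2)^r$.*

*Proof.* See Appendix A.4. ∎

The second theorem locates $\mu_c$. For $0<c<\infty$ define

$$\ell_c=\sqrt{1-e^{-2/c}},\qquad \gamma(c)=\frac c2\log\frac{(1+\ell_c)^2}{1+2\ell_c}.$$

The function $\gamma$ increases from $0$ to $1$. Let $c_*=4.307\ldots$ solve $\gamma(c_*)=1/3$. Equivalently, $\ell_{c_*}$ is the root in $(0,1)$ of $(1+2\ell)^3=(1+\ell)^7(1-\ell)$.

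**Theorem 2.** *The critical mean degree satisfies*

$$\mu_c=1+(1+o(1))\,\tau+o(p^{-1/3}).\tag{3}$$

*If $n/\log p\to c<\infty$, then $\tau=p^{-\gamma(c)+o(1)}$. Moreover:*

1. *If $\liminf n/\log p>c_*$, Theorem 1 holds with $1$ in place of $\mu_c$.*
2. *If $\limsup n/\log p<c_*$, then $p^{1/3}(\mu_c-1)\to\infty$, and $p^{-2/3}\|\mathbf V(1+tp^{-1/3})\|_2\to0$ in probability for every fixed $t$.*

*Proof.* See Appendix A.5. ∎

**Remark 1.** The dependence among sample correlations favors screening. Suppose $n/\log p\to c<c_*$. At $\mu_c$ the largest block has order $p^{2/3}$, whereas an Erdős–Rényi graph of the same density has a much larger component, of size $p^{1-\gamma(c)+o(1)}$.

**Remark 2.** The conclusions persist if $k=o(p^{1/3})$ of the variables are arbitrarily correlated with one another and independent of the rest. The proof of Theorem 1 covers the graph on the other $p-k$ variables. Given their columns, the expected total size of their blocks adjacent to the $k$ exceptional vertices is at most $kq\sum_jV_j^2=o_P(p^{2/3})$.

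### 2.1 Related Work

Earlier null theory for $\mathbf S$ concerns its largest entries and local counts. Cai and Jiang (2012) study the largest correlation, Hero and Rajaratnam (2011) count discoveries in correlation screening, and G'Sell et al. (2013) study the first mergers on the graphical lasso path. Our window is reached only after about $p/2$ mergers. Tan et al. (2015) identify the blocks with single linkage clusters, so Theorem 1 also describes that dendrogram.

Apart from the absolute value in its definition, the thresholded graph is a spherical random geometric graph. At bounded mean degree, Liu et al. (2022) show that such a graph is close to Erdős–Rényi in total variation once $n$ is at least of order $\log^{36}p$. No such comparison is possible for $n\ll\log^3p$, where triangles reveal the geometry (Bubeck et al., 2016). Hu (2026) treats the connectivity window uniformly in the dimension, which is a later transition, at mean degree about $\log p$. We know of no earlier limit theorem for critical component sizes in the range where the geometry is detectable.

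For continuum percolation in Euclidean space, Penrose (1996) proved that the critical mean degree tends to one with the dimension. Heydenreich et al. (2019) established mean-field behavior, and Dickson and Heydenreich (2023) expanded the critical intensity. The term $\tau$ in (3) is the counterpart of the first correction in that expansion.

Our proof borrows from work on percolation with independent edges:

- The tree and triangle bounds follow Aizenman and Newman (1984).
- We define $\mu_c$ through an expected cluster size, as Borgs et al. (2005) do.
- Random walk mixing replaces the lace expansion, as in van der Hofstad and Nachmias (2017).
- Critical components are assembled from subcritical ones, as in Bhamidi et al. (2014) and Blanc-Renaudie et al. (2024).
- The order of exploration is adapted from Broutin and Marckert (2016).

Here the edges are determined by the points, so independent edges cannot be added. We instead set aside a small fraction of the points, and keep the position of each one hidden until it is explored. An $L^2$ estimate then controls its interaction with everything explored earlier.

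## 3 Computational Complexity

Mazumder and Hastie measure the cost of the screened problem by $\sum_jV_j^J$, where $J\in\{3,4\}$ depends on the solver. Thresholding itself costs order $p^2$. For $J=3$ the two costs balance exactly in the critical window.

**Corollary 3.**

1. *At $\mu=\mu_c+tp^{-1/3}$, we have $p^{-2J/3}\sum_jV_j^J\to\sum_j\zeta_j(t)^J$ in distribution.*
2. *For any deterministic sequence $\mu$, we have $\sum_jV_j^3=O_P(p^2)$ if and only if $p^{1/3}(\mu-\mu_c)$ is bounded above. The sum is $o_P(p^2)$ if and only if $p^{1/3}(\mu-\mu_c)\to-\infty$.*
3. *If $p_{\max}/p^{2/3}\to y\in(0,\infty)$, then*

$$\mathbb P\big(\lambda_{p_{\max}}\le\lambda(\mu_c+tp^{-1/3})\big)\to\mathbb P(\zeta_1(t)\le y).$$

*Proof.* The map $x\mapsto\sum_jx_j^J$ is continuous on $\ell^2$, which gives the first claim. The second follows because $\sum_jV_j^3$ increases with $\mu$, together with the behavior of $\zeta(t)$ as $t\to\pm\infty$. The event in the third claim is $\{V_1\le p_{\max}\}$, and $\zeta_1(t)$ has no atoms (Janson and Spencer, 2007). ∎

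## 4 Numerical examples

The table evaluates the formulas of Section 2. It involves no simulation.

| $c=\lim n/\log p$ | 1 | 2 | 3 | $c_*$ | 8 | 30 |
|---|---|---|---|---|---|---|
| limiting critical penalty $\ell_c$ | 0.930 | 0.795 | 0.698 | 0.609 | 0.470 | 0.254 |
| clustering exponent $\gamma(c)$ | 0.132 | 0.218 | 0.277 | 1/3 | 0.432 | 0.628 |

The three microarrays of Mazumder and Hastie have $(n,p)=(62,2000)$, $(385,4718)$ and $(295,24481)$. All satisfy $c_*\log p<n<\log^3p$. Genes are not independent, so for such data our results give only an asymptotic baseline for noise.

## 5 Conclusions

Under independence, and with $n$ at least of order $\log p$, the blocks of the graphical lasso merge near the critical penalty as a multiplicative coalescent. The dependence among the sample correlations affects this limit only through a shift of the critical point. The shift exceeds the width of the window when $n/\log p$ falls below $c_*$. We leave open the case $n=o(\log p)$, where the spectral gap used below tends to zero.

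## A Proofs

Put $L=\lceil\log^2p\rceil$. A quantity is *negligible* if it is $o(L^{-k})$ for every fixed $k$. Inequalities are asserted for large $p$.

### A.1 Estimates on the sphere

Let $\sigma$ be the uniform probability measure on $\Omega$. Norms of functions refer to $\sigma$. Write $x\sim y$ if $|x\cdot y|>\lambda$, and let $B(x)=\{y:y\sim x\}$, so that $\sigma(B(x))=q$.

Let $Kf(x)$ be the average of $f$ over $B(x)$, and let $X_0,X_1,\dots$ be the corresponding Markov chain. Define

$$\omega(x,y)=\sigma(B(x)\cap B(y))/q,\qquad \tau_j=q\operatorname{tr}K^j.$$

Then $\tau_2=1$, $\tau_3=\mathbb E\,\omega(X_0,X_1)$ and $\tau_4=\mathbb E\,\omega(X_0,X_2)$. A given $j$-cycle is present with probability $q^{j-1}\tau_j$. In particular $\tau_3=\tau$ at $\mu=1$.

**Lemma 4.** *The following hold uniformly for $\mu\in[1/2,2]$.*

*(a) On functions of mean zero, $K$ has norm at most a constant $\kappa<1$. Hence $\tau_j\le q+\kappa^{j-4}\tau_4$ for $j\ge4$, and the density of $X_L$ given $X_0$ is within $\kappa^{L-2}/q\le1/p$ of $1$.*

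*(b) There is a sequence $\theta\to0$, with $\theta\ge1/L$, such that $\|K1_D\|_2\le\theta^2\sigma(D)^{1/2}$ whenever $\sigma(D)\le p^{-1/4}$.*

*(c) The quantities $\tau_3$, $\tau_4$ and $\sup\{\omega(x,y):|x\cdot y|\le\lambda(1/2)\}$ are negligible.*

*(d) If $n/\log p\to\infty$, then $\tau_3,\tau_4\le p^{-1/2}$. If $n/\log p\to c<\infty$, then $\tau_3=p^{-\gamma(c)+o(1)}$, $\tau_4=o(\tau_3)$, and $\tau_3/\tau\to1$ when $\mu\to1$.*

*Proof.* Passing to subsequences, assume $n/\log p\to c\in(0,\infty]$, and put $\ell_\infty=0$.

The Gram matrix $R$ of $k$ independent uniform unit vectors has density $(\det R)^{(n-k-1)/2}$ times a constant of order $n^{k(k-1)/4}$ (Muirhead, 1982, Chapter 5). Use the case $k=2$ and the standard bound $q(u)\le2e^{-nu^2/2}$. They give $\lambda\to\ell_c$, and $n\lambda^2\sim2\log p$ when $c=\infty$. They also show that $q((1+\delta)\lambda)/q(\lambda)$ is at most a negative power of $p$ for each fixed $\delta>0$.

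Let $T=X_0\cdot X_1$, and let $\xi$ be an independent coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Then $|T|\to\ell_c$ and $\xi\to0$ in probability. By the Funk–Hecke formula and Laplace's integral for Gegenbauer polynomials, the eigenvalue of $K$ on spherical harmonics of degree $j$ is

$$\kappa_j=\mathbb E\big(T+i\sqrt{1-T^2}\,\xi\big)^j.$$

The variable in parentheses has modulus at most one. Hence $\sup_{j\ge k}|\kappa_j|\le\ell_c^{\,k}+o(1)$ for each fixed $k\ge1$, which proves (a).

A spherical harmonic $f$ of degree $j$ satisfies $\|f\|_4\le3^{j/2}\|f\|_2$ (Beckner, 1992). By Hölder's inequality, the degree $j$ part of $1_D$ has norm at most $3^{j/2}\sigma(D)^{3/4}$. So

$$\|K1_D\|_2\le\sum_{j<k}3^{j/2}\sigma(D)^{3/4}+(\ell_c^{\,k}+o(1))\,\sigma(D)^{1/2}.$$

Since $k$ is arbitrary, (b) follows.

If $X_0=x$ and $x\cdot y=u$, then $X_1\cdot y$ is distributed as $Tu+\sqrt{(1-T^2)(1-u^2)}\,\xi$. Thus, when $(1+\delta)|u|<1$,

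$$\omega(x,y)\le\frac{q((1+\delta)\lambda)}{q(\lambda)}+2\exp\Big(-\tfrac12(n-1)\lambda^2\big(1-(1+\delta)|u|\big)^2\Big).$$

This proves the claim about $\omega$ in (c). The rest of (c) follows from (d).

Suppose $c=\infty$. Taking $\delta=1$ gives $\omega\le p^{-3/5}$ for $|u|\le1/10$. Both $X_1$ and $X_2$ have density at most $1/q$, so each has $|X_0\cdot X_j|>1/10$ with probability at most $q(1/10)/q\le1/p$. This proves (d) in this case.

Now suppose $c<\infty$. If $|R_{12}|,|R_{23}|\ge\lambda$ and $|R_{13}|=u$, then

$$\det R_{\{1,2,3\}}\le1-u^2-(|R_{12}|-|R_{23}|)^2-2|R_{12}R_{23}|(1-u)\le d(u),$$

where

$$d(u)=(1-u)(1+u-2\lambda^2)=(1-\lambda^2)^2-(u-\lambda^2)^2.$$

The supremum of the determinant over triangles is therefore $d(\lambda)=(1-\lambda)^2(1+2\lambda)$, approached when all three correlations are near $\lambda$. So $q^2\tau_3=d(\lambda)^{n/2+o(n)}$, which gives $\tau_3=p^{-\gamma(c)+o(1)}$.

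For the cycle $1234$, the Hadamard–Fischer inequality gives $\det R\le d(u)e(u)$, where

$$e(u)=\frac{d(u)}{1-u^2}=1-\frac{2\lambda^2}{1+u}.$$

Only values of $u$ with $e(u)\ge0$ matter. For these we claim $d(u)e(u)<(1-\lambda^2)d(\lambda)$:

- If $u<\lambda$, use $d(u)\le(1-\lambda^2)^2$ and $e(u)<e(\lambda)$.
- If $u\ge\lambda$, use $d(u)\le d(\lambda)$ and $e(u)\le1-\lambda^2$, at least one of which is strict.

By compactness the gap is uniform for $\lambda$ near $\ell_c$. Hence $\tau_4/\tau_3$ is exponentially small in $n$.

Finally, $-q'(\lambda)/q(\lambda)\ge(n-1)\lambda$, so $\mu\to1$ implies $\lambda(\mu)/\lambda(1)=1+o(1/n)$. Rescale the off-diagonal entries of $R$ by this ratio. On $\{\det R\ge\delta\}$, this matches the two triangle events and changes density and volume by factors $1+o(1)$. For small fixed $\delta$, the event $\{\det R<2\delta\}$ has probability $o(q^2\tau)$. Thus $\tau_3/\tau\to1$. ∎

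### A.2 Subcritical clusters and the definition of $\mu_c$

With $\theta$ from Lemma 4(b), set

$$h=p^{-1/3}/\theta,\qquad \rho=(1-h)p,\qquad \nu=\rho\sigma,\qquad \alpha=\rho q=(1-h)\mu.$$

Note that $h$ is negligible, and that every negligible quantity is $o(\theta)$.

Let $\mathcal P$ be a Poisson process of intensity $\nu$. For $x\in\Omega$ and measurable $D\subset\Omega$, let $C^D(x)$ be the component of $x$ in the graph on $\{x\}\cup(\mathcal P\setminus D)$. Define the region it covers, and the mass of that region outside $D$, by

$$N^D(x)=\bigcup_{v\in C^D(x)}B(v),\qquad A^D(x)=\nu\big(N^D(x)\setminus D\big).$$

We omit $D$ when it is empty. The cluster can be found by inspecting the sets $B(v)\setminus D$ one at a time. Hence, given $C^D(x)$, the process $\mathcal P$ outside $N^D(x)\setminus D$ is still Poisson.

Let $g(x,y)=\mathbb P(y\in N(x))$. From now on, kernels and the pairing $\langle\cdot,\cdot\rangle$ are taken with respect to $\nu$. Products of kernels mean composition, and inequalities between them are pointwise. Thus $\alpha K$ has kernel $1\{x\sim y\}$, and the averaging operator $\Pi f=\int f\,d\sigma$ has kernel $1/\rho$. All our kernels are rotation invariant, so they are symmetric and commute. Put

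$$\bar g=I+g,\qquad \chi=\bar g1=1+\mathbb EA(x)=\mathbb E|C(x)|.$$

We use two standard tools. The Mecke formula (Last and Penrose, 2017) states that $\mathbb E\sum_{z\in\mathcal P}f(z,\mathcal P\setminus\{z\})=\int\mathbb Ef(z,\mathcal P)\,\nu(dz)$. The BK inequality (van den Berg, 1996; Heydenreich et al., 2019) bounds the probability that several pairs are joined by paths with disjoint interiors by the product of the separate probabilities. Splitting a path at one vertex, or a tree at its branch points, gives

$$g\le\alpha K\bar g,\qquad \mathbb P\big(y\in N(x)\setminus N^D(x)\big)\le\int_Dg(x,z)g(z,y)\,\nu(dz),\tag{4}$$

$$\mathbb P(y,z\in N(x))\le\int\bar g(x,du)\,g(u,y)g(u,z),\qquad \mathbb EA^2\le\chi^3,\qquad \mathbb EA^3\le3\chi^5,\tag{5}$$

$$\mathbb E\sum_{v,w\in C(x)}f(v,w)\le\chi\,(\bar g^2f)(x,x)\quad\text{for invariant kernels }f\ge0.\tag{6}$$

Here $\bar g(x,du)=\delta_x(du)+g(x,u)\nu(du)$. The second part of (4) implies, for bounded functions $f\ge0$,

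$$\mathbb E\int_{N^D(x)\setminus D}f\,d\nu\ \ge\ gf(x)-\|\bar gf\|_\infty\,g1_D(x).\tag{7}$$

**Lemma 5.** *Let $H\subset F$ be measurable. Put*

$$\Gamma=H\cup\bigcup_{z\in\mathcal P\cap H}\big(N^F(z)\setminus F\big),\qquad \Delta(H,F)=\langle1_H,g1_F\rangle+\langle1_H,g^21_H\rangle.$$

*Then for bounded $f\ge0$,*

$$\langle1_H,\bar gf\rangle-\|\bar gf\|_\infty\,\Delta(H,F)\ \le\ \mathbb E\int_\Gamma f\,d\nu\ \le\ \langle1_H,\bar gf\rangle.$$

*Proof.* The processes $\mathcal P\cap H$ and $\mathcal P\setminus F$ are independent. The upper bound is a union bound. For the lower bound, apply Bonferroni's inequality and use (7) on the single terms. For the pair terms, note that $y\in N(z)\cap N(z')$ is equivalent to $z,z'\in N(y)$. So for fixed $z,z'$, (5) gives

$$\mathbb E\int_{N(z)\cap N(z')}f\,d\nu\le\|\bar gf\|_\infty\,g^2(z,z').$$

Summing over the points and pairs of $\mathcal P\cap H$ finishes the proof. ∎

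Let $g_0=\sum_{j=1}^L(\alpha K)^j$, which bounds the contribution of short paths.

**Lemma 6.** *Suppose $\mu\ge1/2$ and $\chi\le2/h$. Then $\alpha<1+L^{-2}$ and, for bounded $f\ge0$,*

$$g\le g_0+(1+2/L)\,\chi\Pi,\tag{8}$$

$$gf\ge\alpha K\bar gf-\Delta_0\|\bar gf\|_\infty,\tag{9}$$

$$0\le\alpha-1+1/\chi\le\Delta_0.\tag{10}$$

*Here $\Delta_0\le\alpha^2\tau_3+O(\tau_4)+o(p^{-1/3})$, so $\Delta_0$ is negligible.*

*Proof.* First assume $\alpha\le1+L^{-2}$. Iterating (4) gives $g\le g_0+(\alpha K)^L\bar g$, and Lemma 4(a) yields (8).

Lemma 5 with $H=F=B(x)$ gives (9), with

$$\Delta_0=\big((\alpha K)^2(g+g^2)\big)(x,x).$$

Insert (8) and use $(\alpha K)^j(x,x)=\alpha^{j-1}\tau_j$. The terms containing $\Pi$ contribute $O(h^{-2}/p)=O(\theta^2p^{-1/3})$. By Lemma 4(a), the others contribute $\alpha^2\tau_3+O(\tau_4+L^2q)$. Applying (4) and (9) to $f=1$ gives (10).

At $\alpha=1+L^{-2}$, (10) is impossible because $\Delta_0$ is negligible. So $\chi>2/h$ there. As $\chi$ increases with $\mu$, the assumption on $\alpha$ holds automatically. ∎

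The function $\chi$ is continuous in $\mu$, and $\chi\le2$ at $\mu=1/2$ by (4). We define **$\mu_c$ as the smallest $\mu$ at which $\chi=1/h$.**

### A.3 Three estimates near $\mu_c$

In this section $\chi$ has order $1/h$, so $\chi^3/p=O(\theta^3)$. Also $g_01\le2L$. By Lemma 4, $(\alpha K)^j(x,x)$ is negligible uniformly for $3\le j\le4L$.

**Lemma 7 (changing the threshold).** *If $\mu=\mu_c+(t+o(1))p^{-1/3}$, then $h\chi=1+(t+o(1))\theta$.*

*Proof.* Take $\mu<\mu'$ with $1/(2h)\le\chi\le\chi'\le2/h$, where primes refer to $\mu'$. Put $\beta=\alpha'-\alpha$. It suffices to show, uniformly, that

$$1/\chi-1/\chi'=(1+o(1))\,\beta.\tag{11}$$

By subdividing the interval we may assume $\beta\le p^{-2}$.

Let $F=\bigcup_{v\in C(x)}B'(v)$ and $H=F\setminus N(x)$. Consider the last vertex in $F$ of a path from $x$ to a point outside $F$. It shows that $N'(x)\setminus N(x)$ is the set $\Gamma$ of Lemma 5, formed at $\mu'$. Conditioning on $C(x)$, we obtain

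$$\mathbb E\nu(H)-\mathbb E\Delta'(H,F)\ \le\ (\chi'-\chi)/\chi'\ \le\ \mathbb E\nu(H).$$

The kernel $\Phi=\alpha'K'-\alpha K$ is the indicator of a new edge, and $\Phi1=\beta$. We have $1_H\le\sum_{v\in C(x)}\Phi(v,\cdot)$ and

$$\nu(H)\ge\beta|C(x)|-\sum_{v\ne w\in C(x)}(\Phi\alpha'K')(v,w).$$

Thus $\mathbb E\nu(H)\le\beta\chi$. Now use (6), in which the terms $v=w$ contribute exactly $\chi f(x,x)$. Since $g\le g'$ and $\bar g^2-I\le2g\bar g^2$,

$$\beta\chi-\mathbb E\nu(H)+\mathbb E\Delta'(H,F)\le\chi\,\big(3\Phi\alpha'K'g'\bar g'^{\,2}+\Phi^2g'^{\,2}\bar g'^{\,2}\big)(x,x).$$

The second kernel is at most $\beta^2\chi'^{\,3}=o(\beta)$. In the first, insert (8). The terms containing $\Pi$ give $O(\beta\theta^3)$. There remain $O(L^3)$ terms $(\Phi(\alpha'K')^j)(x,x)$ with $j\ge2$.

For $j=2$, such a term is $\beta$ times a negligible quantity, by the bound on $\omega$ in Lemma 4(c). For $j\ge3$ it is at most

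$$2\beta\operatorname{tr}|K'|^3/\rho\le2\beta\,(\operatorname{tr}K'^2\operatorname{tr}K'^4)^{1/2}/\rho=O\big(\beta\sqrt{\tau_4'}\big).$$

Hence $(\chi'-\chi)/\chi'=(1+o(1))\beta\chi$, which is (11). ∎

**Lemma 8 (variance).** *If $\mu=\mu_c+O(p^{-1/3})$, then $\operatorname{Var}A=(1+o(1))\chi^3$.*

*Proof.* By (5), and since $\mathbb EA\le\chi$, we only need a lower bound on $\mathbb EA^2$.

Put $M=|C(x)|-1-A$. As the sets $B(v)$ are inspected, the number of points found minus the mass inspected is a martingale. Its final value is $M$ and its predictable variation is $A$. So $\mathbb EM^2=\mathbb EA\le\chi$.

Write $N=N(x)$, and let $A_{+z}$ be the value of $A$ after $z$ is added to $\mathcal P$. The Mecke formula gives

$$\mathbb E[AM]=\mathbb E\int_N(A_{+z}-A)\,\nu(dz)\ge\mathbb E\int_NA^N(z)\,\nu(dz).$$

Condition on $C(x)$, and apply (7) followed by (5):

$$\mathbb E[AM]\ge(\chi-1)^2-\chi\,\mathbb E\langle1_N,g1_N\rangle\ge(\chi-1)^2-\chi^2g^3(x,x).$$

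By (8), $g^3(x,x)\le g_0^3(x,x)+O(\theta^3)=o(1)$. Cauchy–Schwarz now gives $\mathbb EA^2\ge(1-o(1))\chi^3$. ∎

**Lemma 9 (removing a region).** *Let $\mu=\mu_c+O(p^{-1/3})$ and put $\eta_D=(g_0+g_0^2)1_D$. Uniformly over $x$ and over sets $D$ with $\sigma(D)=O(p^{-1/3})$,*

$$\|\eta_D\|_2=O(\theta^2p^{-1/6}),\qquad \mathbb EA^D(x)=\chi\big(1-\chi\sigma(D)+O(\eta_D(x))+o(\theta)\big).$$

*Proof.* The operator $g_0+g_0^2$ has eigenvalue $O(L^2)$ on constants and $O(|\kappa_j|)$ on harmonics of degree $j\ge1$. The first claim therefore follows from Lemma 4(b).

Note that $\chi\sigma(D)=O(\theta)$. By (8),

$$g1_D\le g_01_D+\chi\sigma(D)+o(\theta),\qquad \|\bar g1_D\|_\infty=O(L),\qquad \|g1_D\|_2=O(\theta).\tag{12}$$

The lower bound on $\mathbb EA^D(x)$ follows from (7) and (12).

For the upper bound, take $F=N^D(x)$ and $H=F\cap D$. The set $N(x)$ contains the disjoint sets $F\setminus D$ and $\Gamma$. Applying Lemma 5 conditionally on $C^D(x)$ gives

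$$\chi\ge\mathbb EA^D(x)+\chi\big(\mathbb E\nu(H)-\mathbb E\Delta(H,F)\big).$$

It remains to prove

$$\mathbb E\nu(H)\ge\chi\sigma(D)-O(\eta_D(x))-o(\theta),\qquad \mathbb E\Delta(H,F)=o(\theta).\tag{13}$$

*First part of (13).* By (4), $\mathbb E\nu(H)\ge g1_D(x)-g[1_D\cdot g1_D](x)$. Iterate (9) $L$ times, using $\bar g1_D\ge g1_D$. Lemma 4(a) and (10) then give

$$g1_D\ge(\alpha K)^L\bar g1_D-O(L^2\Delta_0)\ge\chi\sigma(D)-o(\theta).$$

By (8) and (12),

$$g[1_D\cdot g1_D](x)\le O(\eta_D(x))+O(\chi)\big(\sigma(D)^{1/2}\|\eta_D\|_2+\theta\sigma(D)\big)=O(\eta_D(x))+O(\theta^2).$$

*Second part of (13).* By (8),

$$\Delta(H,F)\le\langle1_H,(g_0+g_0^2)1_F\rangle+O(\chi/p)\,\nu(H)\nu(F)+O(\chi^2/p)\,\nu(H)^2.\tag{14}$$

We have $H\subset N(x)\cap D$ and $F\subset N(x)$. So (5), (8) and (12) give

$$\mathbb E\,\nu(H)\nu(F)\le\chi\,\bar gg1_D(x)=O(\chi^2\theta),$$

$$\mathbb E\,\nu(H)^2\le\bar g\big[(g1_D)^2\big](x)=O(L^3+\chi\theta^2).$$

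The last two terms of (14) thus have mean $O(\theta^4)$.

By (5), the first term has mean at most $\bar gQ1_D(x)$, where

$$Q(u,z)=g(u,z)\cdot\big(g(g_0+g_0^2)\big)(u,z).$$

The total mass of this invariant kernel is

$$Q1=\big(g^2(g_0+g_0^2)\big)(x,x)\le(g_0^3+g_0^4)(x,x)+O(L^2\chi^2/p),$$

which is negligible. By (12), so is $\bar gQ1_D=Q\bar g1_D$. ∎

### A.4 Proof of Theorem 1

We use the following result of Aldous (1997, Lemmas 7 and 8 and Proposition 15). Let $Z$ be an integer-valued process started at $0$, with increments at least $-1$. Cut time into intervals at its first visits to $-1,-2,\dots$. Suppose $m\to\infty$ and $p^{-1/3}Z_{\lfloor sm\rfloor}$ converges in law to $W^t(s)$, uniformly on compact sets. Then:

- **(A1)** The pairs (start, length) of the intervals, divided by $m$, converge to those of the excursions of $W^t$. The convergence is as a point process on $[0,\infty)\times(0,\infty)$, jointly with $Z$.
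- **(A2)** If the lengths appear in size-biased random order, then the ranked lengths divided by $m$ converge in law to $\zeta(t)$ in $\ell^2$.

**Step 1: the exploration.** Let $h'=h\pm p^{-2/5}$, with either sign. Add to $\mathcal P$ an independent Poisson process of *marked* points, of intensity $h'p\sigma$. Give the marked points independent uniform labels in $[0,h'p]$. The total intensity is now $(p\pm p^{3/5})\sigma$. An index $i$ refers to the threshold $\lambda(\mu_i)$, which we call *level* $i$.

Start with $D_0=\emptyset$ and an empty list of waiting points. Step $k$ has three parts.

1. Choose a marked point $x_k$, the *root*. If the list is nonempty, remove from it a point of lowest level, breaking ties without regard to position. Otherwise take the marked point of smallest label outside $D_{k-1}$.
2. Reveal the position of $x_k$ and the cluster $C_r^{D_{k-1}}(x_k)$. This determines the nested sets $R_k^i=N_i^{D_{k-1}}(x_k)\setminus D_{k-1}$. Put $R_k^0=\emptyset$ and $D_k=D_{k-1}\cup R_k^r$.
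3. For each *cell* $R_k^i\setminus R_k^{i-1}$, reveal the number of marked points in it other than $x_k$, but not their positions. Add these points to the list with level $i$.

Let $\mathcal H_k$ be the information available after part 1 of step $k$. We include in it the label $b_k$ of the latest root chosen by its label. Given $\mathcal H_k$:

- $\mathcal P\setminus D_{k-1}$ is Poisson;
- the marked points outside $D_{k-1}$, other than $x_k$, are Poisson with intensity $(h'p-b_k)\sigma$;
- independently of both, $x_k$ is uniform on its cell, or on $\Omega\setminus D_{k-1}$ if it was chosen by its label.

Let $Y_k^i$ count the points of level at most $i$ added at step $k$, and set $Z_k^i=\sum_{j\le k}(Y_j^i-1)$. Given the cluster, $Y_k^i$ is Poisson with mean $h_kA_k^i$, where $A_k^i=\nu(R_k^i)$ and $h_k=(h'p-b_k)/\rho$.

For comparison, complete $\mathcal P\setminus D_{k-1}$ by a fresh Poisson process on $D_{k-1}$. Let $A_k$ be the resulting value of $A(x_k)$ at level $r$. By rotation invariance the $A_k$ are i.i.d., and $A_k\ge A_k^i$.

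Put $m=hp^{2/3}=p^{1/3}/\theta$. Fix $s_0$ and consider the steps $k\le s_0m$. Stop early if $\sigma(D_k)>2s_0p^{-1/3}$, or if a label above $4s_0m$ is needed. By Lemmas 7 and 8 and Kolmogorov's inequality, uniformly in $k$,

$$\sum_{j\le k}A_j=(k/m+o_P(1))\,p^{2/3}.\tag{15}$$

The gaps between successive labels used are exponential with rate at least $1/2$. So early stopping has probability $o(1)$. We work with the stopped process, for which $h_k=h(1+o(\theta))$.

**Step 2: interaction with the explored region.** Let $\eta_D$ now denote the sum, over the $r$ levels, of the functions in Lemma 9. Put $\bar\eta_k=\mathbb E[\eta_{D_{k-1}}(x_k)\mid\mathcal H_k]$. We claim that

$$\sum_k\bar\eta_k=O_P(\theta^2m).\tag{16}$$

Let $\varphi_k$ be the conditional density of $x_k$ with respect to $\sigma$. Let $n_R$ be the number of points found in the cell $R$. Then

$$\sum_k\varphi_k\le2s_0m+\sum_Rn_R1_R/\sigma(R).$$

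The cells are disjoint, so the last sum has squared norm $\sum_Rn_R^2/\sigma(R)$. Its expectation is at most

$$\mathbb E\sum_R\big(h'p+(h'p)^2\sigma(R)\big)=O(mhp)=O(m^2p^{1/3}).$$

The function $\eta_D$ increases with $D$. Take $D$ to be the largest of the sets $D_{k-1}$ used. Lemma 9 holds for every such set, so

$$\sum_k\bar\eta_k\le\Big\|\sum_k\varphi_k\Big\|_2\,\|\eta_D\|_2=O_P(mp^{1/6})\cdot O(\theta^2p^{-1/6}).$$

This is (16).

**Step 3: convergence of the walks.** By Lemmas 7 and 9,

$$\mathbb E[A_k-A_k^i\mid\mathcal H_k]=O\big((\theta+\bar\eta_k)/h\big).\tag{17}$$

Together, (15), (16), (17) and Lenglart's inequality give $p^{1/3}\sigma(D_k)=k/m+o_P(1)$, uniformly in $k$. The same two lemmas give

$$\mathbb E[Y_k^i-1\mid\mathcal H_k]=\theta\big(t_i-p^{1/3}\sigma(D_{k-1})\big)+O(\bar\eta_k)+o(\theta).$$

Since $m\theta=p^{1/3}$, the compensator of $p^{-1/3}Z^i_{\lfloor sm\rfloor}$ converges to $t_is-s^2/2$, uniformly in probability.

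For the martingale part, write

$$Y_k^i=hA_k+(h_kA_k^i-hA_k)+(Y_k^i-h_kA_k^i).$$

The first terms are i.i.d. and do not depend on $i$. By Lemma 8 and (5),

$$m\operatorname{Var}(hA_k)\sim p^{2/3},\qquad m\,\mathbb E(hA_k)^3=O(\theta p)=o(p).$$

So their centered partial sums, divided by $p^{1/3}$, converge to a Brownian motion $W$.

For the second terms, (5), (17) and Cauchy–Schwarz give

$$\mathbb E[(A_k-A_k^i)^2\mid\mathcal H_k]=O\big(h^{-3}(\theta+\bar\eta_k)^{1/2}\big).$$

By (16), their conditional variances sum to $o_P(m/h)=o_P(p^{2/3})$. The conditional variances of the third terms sum to $O(m)=o(p^{2/3})$. By Lenglart's inequality, neither affects the limit. Therefore, jointly in $i$ and uniformly on compact sets,

$$p^{-1/3}Z^i_{\lfloor sm\rfloor}\longrightarrow W^{t_i}(s)\quad\text{in law}.\tag{18}$$

**Step 4: from walks to components.** The walk $Z^i$ reaches a new minimum exactly when no point of level at most $i$ is waiting. The roots used in one of the resulting intervals lie in a single component at level $i$.

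At level $r$, these roots are all the marked points of that component. Indeed, when the list is empty, all points in $D_k$ have been visited, and $D_k$ contains all their neighbors. The components are visited in order of their smallest labels. This order is size-biased by the numbers of marked points.

Let $\mathbf F^i$ list the numbers of marked points in the components at level $i$, ranked and divided by $m$. By (18) and (A2), $\mathbf F^r\to\zeta(t_r)$ in law. Running the exploration with the single level $i$ shows likewise that $\mathbf F^i\to\zeta(t_i)$ for each $i$.

Take any subsequential joint limit of the walks and of $\mathbf F^1,\dots,\mathbf F^r$. Each interval of $Z^i$ lies within one component. By (A1), the sum of the first $j$ entries of the limit of $\mathbf F^i$ is therefore at least $\zeta_1(t_i)+\dots+\zeta_j(t_i)$, computed from the limiting $W$. The two sums have the same law, so they are almost surely equal. This proves joint convergence.

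Given the positions of all the points, each is marked independently with probability $h''=h'/(1-h+h')\sim h$. If a component $C$ has $F_C$ marked points, then

$$\mathbb E\sum_C\big(F_C/h''-|C|\big)^2=O(p/h)=o(p^{4/3}).$$

Ranking does not increase $\ell^2$ distances. The theorem thus holds for both Poisson models.

**Step 5: a fixed number of points.** Take any fixed number of points within $p^{3/5}/2$ of $p$. With probability tending to one, the resulting graph can be coupled to lie between the two Poisson graphs.

The sum of the $j$ largest component sizes cannot decrease when points are added, and neither can the $\ell^2$ norm of the sizes. After rescaling, each of these quantities has the same limit law in the two Poisson models. Its values in the three coupled graphs therefore differ by $o_P(1)$. Since the rescaled vector of the smaller Poisson model is tight in $\ell^2$, it is within $o_P(1)$ of $p^{-2/3}\mathbf V(\mu_i)$ in $\ell^2$. ∎

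### A.5 Proof of Theorem 2

Passing to subsequences, assume $n/\log p\to c\in(0,\infty]$. At $\mu_c$ we have $\chi=1/h$, so (10) reads

$$0\le(1-h)(\mu_c-1)\le\alpha^2\tau_3+O(\tau_4)+o(p^{-1/3}).$$

By Lemma 4(d), this proves (3) when $c=\infty$. When $c<\infty$, it proves the upper bound in (3).

For the lower bound, let $c<\infty$. Put $E_k=\{X_{k-1}\sim X_{k+1}\}$, and let $\pi_j$ be the probability that none of $E_1,\dots,E_{j-1}$ occurs. A shortest path has no chords, so the Mecke formula gives $\chi\le\sum_{j\ge0}\alpha^j\pi_j$. The Markov property and rotation invariance give $\pi_{j+k}\le\pi_j\pi_k$. Hence, for each fixed $j$,

$$1-\alpha^j\pi_j\le h\sum_{k<j}\alpha^k.$$

This is trivial if the left side is not positive, and follows by summing a geometric series otherwise. Subtracting $1-\alpha^j=(1-\alpha)\sum_{k<j}\alpha^k$ yields

$$\alpha^j(1-\pi_j)\le(1-h)(\mu_c-1)\sum_{k<j}\alpha^k.$$

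Each $E_k$ has probability $\tau_3$. Two such events are independent if their indices differ by at least two. The event $E_k\cap E_{k+1}$ forces the cycle $X_{k-1},X_k,X_{k+2},X_{k+1}$, so it has probability at most $\tau_4$. Bonferroni's inequality and Lemma 4 give

$$1-\pi_j\ge(j-1)\tau_3-j^2(\tau_3^2+\tau_4)=(j-1-o(1))\,\tau.$$

As $\alpha\to1$, we obtain $\mu_c-1\ge(1-1/j-o(1))\tau$. Since $j$ is arbitrary, (3) follows. The exponent of $\tau$ was found in Lemma 4(d).

It remains to check that $\gamma$ is increasing. With $u=\ell_c^2$ and $v=(1+\ell_c)^{-2}$,

$$\gamma(c)=\frac{\log(1-uv)}{\log(1-u)}.$$

This is the mean of $v^k$ under weights proportional to $u^k/k$, $k\ge1$. It increases with $v$ and decreases with $u$. So $\gamma$ increases strictly with $c$, from $0$ to $1$.

Consequently $p^{1/3}(\mu_c-1)$ tends to $0$ if $c>c_*$ and to $\infty$ if $c<c_*$. Part 1 now follows from Theorem 1. Part 2 follows because $\|\mathbf V(\mu)\|_2$ increases with $\mu$ and $\|\zeta(t)\|_2\to0$ as $t\to-\infty$. ∎
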